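# GENERALLY CONVERGENT INVERSE-FREE NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend inverse-free Newton's method by auxiliary variables so that, for every real or complex polynomial system of given size and degree that has a simple zero, the whole state converges quadratically from an open and dense set of initial states. A step uses no division, complex conjugation or branching. We then show that density cannot be replaced by full measure for any polynomial iteration with algebraic constants and order of convergence greater than one. Finally, for random monic complex systems of fixed size and degree at least two, the least probability of failure after $n$ multiplications, without division, conjugation or branching, is of exact order $1/n$. This order is attained by inverse-free Newton's method applied along a homotopy.

**Keywords** Newton's method, approximate inverse, general convergence, basins of attraction.

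**MSC(2010)** 65H10, 37F10, 65Y20.

## 1. Introduction

Massalski and Nockowska-Rosiak in [9], taking up a question of Blanchard and Chamberland [1], studied inverse-free Newton's method

$$\begin{cases} x_{n+1}=x_n-Y_nf(x_n),\\ Y_{n+1}=Y_n\big(2I-f'(x_{n+1})Y_n\big).\end{cases}\tag{1.1}$$

We have shifted the index of $Y_n$ by one, which gives the form used by Ulm [17] and Hald [8]. The method converges at least quadratically near a simple zero, that is, a zero $x^*$ with $\det f'(x^*)\neq0$. However, the experiments in [9] show much smaller basins of attraction than those of classical Newton's method.

There is an apparent reason for this. For a polynomial $f$, Eq. (1.1) iterates a polynomial map, and such maps tend to have open sets of escaping orbits. For one nonconstant polynomial equation, for example, $|x_n|$ and $|Y_n|$ at least double in every step once both are large. We ask how much global convergence must be lost when division is given up.

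Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and fix $N,d\ge1$. By $\mathcal P$ we denote the space of polynomial maps $f:\mathbb K^N\to\mathbb K^N$ of degree at most $d$, and by $\mathcal P_0$ the open cone of those that have a simple zero in $\mathbb K^N$.

**Definition 1.1.** An *inverse-free algorithm* is a polynomial map $\mathcal P\times\mathbb K^k\ni(f,s)\mapsto T_f(s)\in\mathbb K^k$, where $k\ge N$. It generates states $s_{n+1}=T_f(s_n)$, whose first $N$ coordinates are denoted by $x_n$.

**Definition 1.2** (cf. [10, 15]). An algorithm is *generally convergent* if, for every $f$ in an open dense subset of $\mathcal P_0$, the sequence $(x_n)$ converges to a zero of $f$ for an open dense set of initial states. It is *almost everywhere convergent* if $(x_n)$ converges to a zero of $f$ for almost all $(f,s_0)\in\mathcal P_0\times\mathbb K^k$.

The same terms are used for rational iterations. Smale [15] asked whether a rational iteration can have such global behaviour, and McMullen gave the following answer.

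**Theorem 1.1** ([10]). *For complex polynomials in one unknown of degree $d\ge4$, no iteration $x_{n+1}=T_f(x_n)$ which is rational in $x_n$ and in the coefficients of $f$ is generally convergent.*

Shub and Smale [13] obtained generally convergent algorithms, also for systems, by allowing complex conjugation in addition to division. Doyle and McMullen [6] showed that towers of one-variable rational iterations solve the general equation up to degree five and no further. With root-finding in view, Crass [4] constructed symmetric rational maps of projective spaces, and Ueno [16] proved that their basins are dense. The Weierstrass and Ehrlich–Aberth methods, which use several variables, are not generally convergent [7, 12]. All these iterations involve division, and we know of no earlier generally convergent algorithm given by a polynomial map.

Our main result, Theorem 2.3, is that such an algorithm exists for all $N$ and $d$, over both fields. It is an explicit extension of Eq. (1.1), it works for every $f\in\mathcal P_0$, and its whole state converges quadratically. No auxiliary variable needs a prescribed initial value. Thus general convergence requires neither division nor conjugation.

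The loss seen in [9] appears when basins are measured by volume. By Theorem 3.1, an inverse-free algorithm with algebraic constants and order greater than one converges on at most a fraction $O(1/r)$ of the cube of radius $r$, however many variables it uses. Theorem 3.2 allows arbitrary constants and determines the order of the optimal probability of failure for random monic complex systems.

Section 2 contains the construction and the proof of the main result. Section 3 gives the two quantitative theorems, and Section 4 lists what remains open.

## 2. General convergence of extended inverse-free Newton's method

We first recall two known results.

**Theorem 2.1** (Remez inequality, [2]). *Let $V\subset\mathbb R^l$ be a convex body, let $S\subset V$ have positive measure, and let $P$ be a polynomial of degree at most $D$. Then*

$$\sup_V|P|\le\Big(\frac{4l\operatorname{vol}V}{\operatorname{vol}S}\Big)^{D}\sup_S|P|.$$

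Applying this to $\operatorname{Re}(e^{i\theta}P)$ extends it to complex-valued polynomials, and hence to polynomials on complex spaces regarded as real spaces.

**Theorem 2.2** ([11]). *If all critical points of a rational map of degree at least two are preperiodic but not periodic, then its Julia set is the whole Riemann sphere, and the iterated preimages of any point are dense.*

We use the maximum norm and the corresponding operator norm, and we put $\langle z\rangle=\max\{1,\|z\|\}$. In this section $C$ denotes positive constants which may depend on $f$ and on a chosen orbit, but not on the time indices.

Let $M=N+N^2$, $A=2d^2$ and $E=7A$. We regard $z=(x,Y)$ as a point of $\mathbb K^M$ with coordinates $z^{(i)}$. Let $g(z)=(\hat x,\hat Y)$ be the result of one step of Eq. (1.1), and put

$$\Phi(z)=\big(f(x),\,I-f'(x)Y\big).$$

The zeros of $\Phi$ are the points $z^*=(x^*,f'(x^*)^{-1})$, where $x^*$ is a simple zero of $f$. With $x(t)=x-tYf(x)$ we define

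$$Q=I-\int_0^1f'(x(t))\,dt\;Y,\qquad S=I-f'(\hat x)Y,\qquad L\xi=\int_0^1f''(x(t))[Y\xi]\,dt\;Y,$$

and a linear operator $B(z)$ on $\mathbb K^M$ by

$$B(z)(\xi,\Xi)=\big(Q\xi,\;S(\Xi+L\xi)\big),\qquad \xi\in\mathbb K^N,\ \Xi\in\mathbb K^{N\times N}.$$

The entries of $B(z)$ are polynomials over $\mathbb Q$ in $z$ and the coefficients of $f$. For a tuple $W=(W^{(0)},\dots,W^{(M)})$ of $M\times M$ matrices let

$$G(z,W)=\big(g(z),\,2B(z)W^{(0)},\dots,2B(z)W^{(M)}\big),$$

$$\mu(z,W)=\operatorname{tr}W^{(0)}+\sum_{i=1}^M(z^{(i)})^A\operatorname{tr}W^{(i)}.$$

Since $\deg g\le d^2+1$ and $\deg B\le2d^2-d$, we have $\deg G\le A$. Finally, let

$$H(u,v)=(u^3-2uv^2,\;u^3).$$

*Extended inverse-free Newton's method* acts on states $s=(z,W,c,u,v)$, where $c\in\mathbb K$ and $u,v\in\mathbb K^M$, by

$$\begin{cases}(\hat z_{n+1},W_{n+1})=G(z_n,W_n),\\ c_{n+1}=\mu(\hat z_{n+1},W_{n+1})\,(c_n^E+1),\\ (u^{(i)}_{n+1},v^{(i)}_{n+1})=c_{n+1}H(u^{(i)}_n,v^{(i)}_n),\quad i=1,\dots,M,\\ z_{n+1}=\hat z_{n+1}+u_{n+1}.\end{cases}\tag{2.1}$$

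For $u_0=0$ the sequence $(z_n)$ is that of Eq. (1.1). The matrices $W$ grow when Eq. (1.1) fails to converge, and $c$ turns this into very fast growth. The pairs $(u^{(i)},v^{(i)})$ use that growth to convert a tiny change of the initial state into any required correction of $z$. All auxiliary variables vanish one step after $z$ reaches a zero of $\Phi$.

**Lemma 2.1.** *We have $\Phi(g(z))=B(z)\Phi(z)$ and*

$$\|B(z)\|+\|g(z)-z\|\le C\langle z\rangle^A\|\Phi(z)\|.\tag{2.2}$$

*Every orbit $z_n=g^n(z_0)$ either converges to a zero of $\Phi$ or satisfies $\inf_n\langle z_n\rangle^A\|\Phi(z_n)\|>0$.*

**Proof.** Put $R=I-f'(x)Y$. Integration along $x(t)$ gives $f(\hat x)=Qf(x)$ and $S=R+Lf(x)$. Since $\hat Y=Y(I+S)$, we also have $I-f'(\hat x)\hat Y=S^2$. This proves the identity.

Next, $\|L\|\le C\langle z\rangle^{d^2-d}$, and both $\|Q-R\|$ and $\|S-R\|$ are at most $C\langle z\rangle^{d^2-d}\|f(x)\|$. Together with $g(z)-z=(-Yf(x),YS)$ this gives Eq. (2.2).

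If the infimum is zero, choose $m$ with $2^AC\langle z_m\rangle^A\|\Phi(z_m)\|\le\frac12$, where $C$ is the constant in Eq. (2.2). By induction, for $n\ge m$,

$$\|z_n-z_m\|\le1,\qquad\|\Phi(z_n)\|\le2^{m-n}\|\Phi(z_m)\|,\qquad\|z_{n+1}-z_n\|\le2^{m-n-1}.$$

So $(z_n)$ converges to a zero of $\Phi$. □

The map $H$ is a homogeneous lift of the Lattès map $\lambda(t)=1-2/t^2$, multiplied by the common factor $u$. Homogeneous maps with common factors were studied by DeMarco [5].

**Lemma 2.2.** *The points $(u,v)$ with $v\ne0$ and $\lambda^k(u/v)=0$ for some $k\ge0$ are dense in $\mathbb K^2$. For such a point and $j>k$ we have $H^j(u,v)=0$. Moreover, the first coordinate of $H^j(u+\varepsilon,v)$ equals $\varepsilon^{3^{j-k-1}}a_j(\varepsilon)$, where $a_j$ is a polynomial with $a_j(0)\neq0$ and*

$$\big|\log|a_j(0)|\big|\le C3^j,\qquad\Big|\frac{a_j(\varepsilon)}{a_j(0)}-1\Big|\le|\varepsilon|e^{C3^j}\quad\text{for }|\varepsilon|\le1.\tag{2.3}$$

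**Proof.** The critical points of $\lambda$ are $0$ and $\infty$, and $0\mapsto\infty\mapsto1\mapsto-1\mapsto-1$. For $\mathbb K=\mathbb C$, density follows from Theorem 2.2.

For $\mathbb K=\mathbb R$, the weight $w(t)=|t^2-1|^{-3/4}$ is integrable on $\mathbb R$ and satisfies $w(\lambda(t))|\lambda'(t)|=\sqrt2\,w(t)$. Suppose that an open interval contains no iterated preimage of $0$. Then all iterates of $\lambda$ are injective on it, so the weighted lengths of its images grow like $2^{j/2}$. This is impossible.

For $uv\ne0$ we have $H(u,v)=u^3(\lambda(u/v),1)$. The points $\lambda^j(u/v)$ with $j<k$ differ from $0$ and $\infty$. Hence

$$H^k(u+\varepsilon,v)=\big(\alpha\varepsilon+O(\varepsilon^2),\,\beta+O(\varepsilon)\big),\qquad\alpha\beta\ne0.$$

Therefore $H^{k+1}(u+\varepsilon,v)=\varepsilon q(\varepsilon)$, where $q$ is a polynomial map with $q(0)=(-2\alpha\beta^2,0)$. By homogeneity, $a_j(\varepsilon)$ is the first coordinate of $H^{j-k-1}(q(\varepsilon))$.

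The orbit of $(1,0)$ under $H$ continues with $(1,1),(-1,1),(1,-1),(-1,1),\dots$. Thus $|a_j(0)|=|2\alpha\beta^2|^{3^{j-k-1}}$. The sum of the moduli of the coefficients of $a_j$ is at most $e^{C3^j}$, and Eq. (2.3) follows. □

On the invariant subspace $u=v=0$, Eq. (2.1) becomes

$$(z_{n+1},W_{n+1})=G(z_n,W_n),\qquad c_{n+1}=\mu_{n+1}(c_n^E+1),\qquad\mu_n=\mu(z_n,W_n).\tag{2.4}$$

Since $\deg G\le A$, every orbit of Eq. (2.4) satisfies

$$\|(z_n,W_n)\|+|\mu_n|\le e^{CA^n}.\tag{2.5}$$

At the origin $B$ is the identity. It follows that $G(0)=0$ and that $G'(0)$ is block triangular with diagonal blocks $I$, $2I$, $2I$. In particular, $G'(0)$ is invertible.

**Lemma 2.3.** *For a dense set of initial points $(z_0,W_0,c_0)$, the orbit of Eq. (2.4) has one of the following properties:*

a) *it converges to $(z^*,0,0)$, where $\Phi(z^*)=0$;*

b) *all $c_n$ and $\mu_n$ are nonzero, $\big|\log|\mu_n|\big|\le C(2A)^n$, and $E^{-n}\log|c_n|$ has a finite positive limit.*

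**Proof.** *Step 1: a lower bound for $\mu_n$.* The polynomial $P_n=\mu\circ G^n$ has degree at most $(A+1)A^n$. Let $V$ be a closed ball centred at the origin. The set $V\cap G(V)$ has positive measure, so Theorem 2.1 gives $\sup_V|P_n|\le e^{CA^n}\sup_V|P_{n+1}|$. Hence $\sup_V|P_n|\ge e^{-CA^n}$.

By Theorem 2.1 again, the subset of $V$ on which $|P_n|<e^{-(2A)^n}$ has measure at most $Ce^{-2^n/(A+1)}$. The Borel–Cantelli lemma and Eq. (2.5) show that, for almost every $(z_0,W_0)$, all $\mu_n$ are nonzero and $\big|\log|\mu_n|\big|\le C(2A)^n$.

*Step 2: an alternative for $\mu_n$.* Fix $z_0$. If $(z_n)$ converges to a zero of $\Phi$, then $B(z_n)\to0$ by Eq. (2.2). In this case $W_n\to0$ and $\sum|\mu_n|<\infty$.

Otherwise put $\Pi_n=B(z_{n-1})\cdots B(z_0)$. Since $\Pi_n\Phi(z_0)=\Phi(z_n)$, Lemma 2.1 gives $\langle z_n\rangle^A\|\Pi_n\|\ge1/C$. As $W_n^{(i)}=2^n\Pi_nW_0^{(i)}$, the number $\mu_n$ is a linear form in $W_0$ with a coefficient of modulus at least $2^n/C$. In any fixed ball, the set of $W_0$ with $|\mu_n|\le n$ therefore has measure $O(n2^{-n})$. Thus $|\mu_n|\to\infty$ for almost every $W_0$.

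*Step 3: the choice of $c_0$.* By Fubini's theorem, almost every $(z_0,W_0)$ has the properties found in Steps 1 and 2. Fix such a point.

Each $c_m$ is a nonconstant polynomial in $c_0$. So only countably many $c_0$ give a zero term, and every nonempty open set of values $c_0$ produces an open interval or disc $J$ of values $c_m$. It suffices to show, for one large $m$, that every such $J$ contains either a point with property a) or a nonempty open set on which $E^{-n}\log|c_n|$ has a finite positive limit.

Suppose first that $|\mu_n|\to\infty$, and take $m$ with $|\mu_n|\ge4$ for $n>m$. If $|c_n|>2$ for some $n\ge m$, which is an open condition, then from that time on

$$|c_{n+1}|\ge|c_n|^E,\qquad\log|c_{n+1}|=E\log|c_n|+O(A^n),$$

so the required limit exists and is positive. If this happens nowhere on $J$, then $|c_n|\le2$ and $|c_n^E+1|\le\frac12$ on $J$ for all $n\ge m$. Then $|dc_{n+1}/dc_n|\ge2E$, so the derivatives of the bounded functions $c_n$ tend to infinity uniformly on $J$. This contradicts the mean value theorem over $\mathbb R$ and Cauchy's estimate over $\mathbb C$.

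Suppose now that $(z_n)$ converges to a zero of $\Phi$, and take $m$ with $\sum_{n>m}|\mu_n|\le\frac14$. If $|c_n|\le1$ for some $n\ge m$, then $c_n\to0$ and a) holds. If this happens nowhere on $J$, then $|c_n^E+1|>1/|\mu_{n+1}|\ge4$ on $J$ for all $n\ge m$. Consequently

$$\log|c_{n+1}|=E\log|c_n|+O((2A)^n),$$

and $\gamma=\lim E^{-n}\log|c_n|\ge0$ exists on $J$. Moreover,

$$\frac{1}{E^nc_n}\frac{dc_n}{dc_m}=\frac1{E^mc_m}\prod_{j=m}^{n-1}\Big(1-\frac1{c_j^E+1}\Big)$$

converges uniformly on $J$ to a function without zeros. So $\gamma$ is continuous and nonconstant, and it is positive on a nonempty open subset of $J$. □

We can now state and prove the main theorem.

**Theorem 2.3.** *Let $\mathbb K=\mathbb R$ or $\mathbb C$, and let $f:\mathbb K^N\to\mathbb K^N$ be a polynomial map of degree at most $d$ with at least one simple zero. Then there is an open and dense set of initial states for which the sequence $(s_n)$ given by Eq. (2.1) satisfies:*

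i) *$s_n\to s^*=(x^*,f'(x^*)^{-1},0,0,0,0)$, where $x^*$ is a simple zero of $f$;*

ii) *$\|s_{n+1}-s^*\|\le C\|s_n-s^*\|^2$ for all large $n$.*

*In particular, Eq. (2.1) is a generally convergent inverse-free algorithm with rational constants.*

**Proof.** Let $\Phi(z^*)=0$ and $s^*=(z^*,0,0,0,0)$. Near $z^*$ we have

$$\hat x-x^*=(I-Yf'(x^*))(x-x^*)+O(\|x-x^*\|^2),\qquad\hat Y=f'(\hat x)^{-1}(I-S^2).$$

Hence $g(z)-z^*=O(\|z-z^*\|^2)$. Since $B(z^*)=0$, Eq. (2.1) gives $T_f(s)-s^*=O(\|s-s^*\|^2)$. So the union $\Omega$ of the basins of all points $s^*$ is open, and i) and ii) hold on it. The equality $B(z^*)=0$ also shows that

$$z_n=z^*\quad\Longrightarrow\quad s_{n+1}=s^*,\tag{2.6}$$

whatever the other variables are. It remains to show that $\Omega$ meets every nonempty open set $U$.

*Step 1: a reference orbit.* Write a state as $(b,p)$, where $b=(z,W,c)$ and $p^{(i)}=(u^{(i)},v^{(i)})$. By homogeneity of $H$, every orbit satisfies

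$$p_n^{(i)}=\Gamma_nH^n(p_0^{(i)}),\qquad\Gamma_0=1,\quad\Gamma_{n+1}=c_{n+1}\Gamma_n^3.\tag{2.7}$$

Choose a state in $U$ whose pairs $p^{(i)}$ are as in Lemma 2.2, with numbers $k_i$, and let $m=1+\max k_i$. For every $b$ and every scalar $\sigma$, the orbit of $(b,\sigma p)$ lies in the subspace $u=v=0$ from time $m$ on.

Consider the polynomial $c_1\cdots c_m\det(\partial b_m/\partial b)$ in $(b,\sigma)$. For $\sigma=0$ it is not identically zero. Indeed, the Jacobian determinant of the map in Eq. (2.4) is $\det G'\cdot(\mu\circ G)\,Ec^{E-1}\not\equiv0$, so the Jacobian determinants and the coordinates of its iterates are nonzero polynomials. Hence our polynomial is nonzero at some $(b,\sigma)$ with $\sigma\ne0$ and $(b,\sigma p)\in U$.

By the inverse function theorem, a further small change of $b$ puts $b_m$ in the dense set of Lemma 2.3. We mark the resulting orbit by bars. In case a) it belongs to $\Omega$ and we are done. In case b), $\bar c_j\ne0$ for $j\ge1$, and there is $\gamma>0$ such that

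$$\log|\bar c_j|=(\gamma+o(1))E^j,\qquad\big|\log|\bar\mu_j|\big|\le C(2A)^j\quad(j\ge m).\tag{2.8}$$

*Step 2: the size of the perturbation.* Fix a zero $z^*$ of $\Phi$ and a large integer $n$. We replace $\bar u_0^{(i)}$ by $\bar u_0^{(i)}+\varepsilon_i$ and look for $\varepsilon$ such that $z_n=z^*$. By Eq. (2.7) and Lemma 2.2,

$$u_j^{(i)}=\Gamma_j\,a_{i,j}(\varepsilon_i)\,\varepsilon_i^{\nu_{i,j}},\qquad\nu_{i,j}=3^{j-k_i-1},\quad j\ge m.\tag{2.9}$$

Put $\Lambda=4(1+\|z^*-\bar z_n\|)$, so that $\log\Lambda=O(A^n)$, and define $r_i>0$ by

$$|\bar\Gamma_na_{i,n}(0)|\,r_i^{\nu_{i,n}}=\Lambda.$$

Let $\mathcal D=\{\varepsilon\in\mathbb K^M:|\varepsilon_i|\le r_i\text{ for all }i\}$ and

$$\ell_j=3^{-j}\log|\bar\Gamma_j|=\sum_{l=1}^j3^{-l}\log|\bar c_l|.$$

Only finitely many terms of this series are negative. Hence $\ell_n-\ell_j\ge(\gamma-o(1))(E/3)^n$, uniformly in $0\le j<n$. By Eq. (2.3), we also have $3^{-k_i-1}\log r_i=-\ell_n+O(A^n)$. Therefore

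$$\ell_j+3^{-k_i-1}\log r_i\le-(\gamma-o(1))(E/3)^n,\qquad0\le j<n.$$

With $\eta=\exp\big(-\frac\gamma2(E/3)^n\big)$ we obtain, for large $n$,

$$r_i\le\eta,\qquad|\bar\Gamma_ja_{i,j}(0)|\,r_i^{\nu_{i,j}}\le\eta\quad(m\le j<n).\tag{2.10}$$

Since $E/3>2A>3$, we have $\eta e^{C(2A)^n}\to0$ for every fixed $C$. In particular, the perturbed initial states lie in $U$, and $a_{i,j}(\varepsilon_i)/a_{i,j}(0)\to1$ uniformly for $\varepsilon\in\mathcal D$ and $m\le j\le n$.

*Step 3: the perturbation is negligible before time $n$.* For $\varepsilon\in\mathcal D$ and $j\ge m$ let

$$\delta_j=\|(z_j,W_j)-(\bar z_j,\bar W_j)\|+\Big|\frac{c_j}{\bar c_j}-1\Big|+\Big|\frac{\Gamma_j}{\bar\Gamma_j}-1\Big|,$$

and let $\hat\delta_j$ be the same expression with $\hat z_j$ in place of $z_j$. The quantities at time $m$ are fixed polynomials in $\varepsilon$, so $\delta_m\le C\eta$.

Suppose that $m\le j<n$ and $\delta_j\le1$. By Eq. (2.5), the maps $G$ and $\mu\circ G$ have Lipschitz constants at most $e^{CA^j}$ on the unit ball around $(\bar z_j,\bar W_j)$. The numbers $\bar c_j^E/(\bar c_j^E+1)$ are bounded, because their denominators are nonzero and $|\bar c_j|\to\infty$. So both $(c_j^E+1)/(\bar c_j^E+1)$ and $(\Gamma_j/\bar\Gamma_j)^3$ are $1+O(\delta_j)$. The lower bound for $|\bar\mu_{j+1}|$ in Eq. (2.8) now gives

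$$\hat\delta_{j+1}\le e^{C(2A)^j}\delta_j.$$

If moreover $j+1<n$ and $\hat\delta_{j+1}\le1$, then Eqs. (2.9) and (2.10) give $\|u_{j+1}\|\le4\eta$. Hence $\delta_{j+1}\le\hat\delta_{j+1}+4\eta$.

Take a sufficiently large constant $C_1$, and then $n$ so large that $\eta e^{C_1(2A)^n}\le1$. Induction yields $\delta_j\le\eta e^{C_1(2A)^j}$ for $m\le j<n$, and $\hat\delta_n\le\eta e^{C_1(2A)^n}$. Thus $\hat\delta_n\to0$ as $n\to\infty$, uniformly on $\mathcal D$.

*Step 4: reaching the zero.* By Step 3 and Eq. (2.9),

$$z_n^{(i)}-z^{*(i)}=\bar\Gamma_na_{i,n}(0)\,\varepsilon_i^{\nu_{i,n}}+\theta_i(\varepsilon),\qquad|\theta_i(\varepsilon)|\le\|\bar z_n-z^*\|+o(\Lambda)<\Lambda$$

on $\mathcal D$, for large $n$. At every boundary point of $\mathcal D$ we have $|\varepsilon_i|=r_i$ for some $i$, and for that $i$ the first term has modulus $\Lambda$. So the maps

$$\varepsilon\mapsto z_n-z^*\qquad\text{and}\qquad\varepsilon\mapsto\big(\bar\Gamma_na_{i,n}(0)\,\varepsilon_i^{\nu_{i,n}}\big)_{i=1}^M$$

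have the same Brouwer degree on $\mathcal D$ with respect to $0$. Over $\mathbb C$ this degree is $\prod_i\nu_{i,n}$. Over $\mathbb R$ it is $\pm1$, because the exponents are odd. Hence $z_n=z^*$ for some $\varepsilon\in\mathcal D$, and Eq. (2.6) gives $U\cap\Omega\ne\emptyset$. □

**Remark 2.1.** The integrals in $B$ are evaluated exactly by a fixed quadrature rule with $d$ nodes. One step therefore needs $O(d)$ evaluations of $f,f',f''$ and a number of further operations polynomial in $N$ and $d$. Nevertheless, the open sets found in the proof are extremely small. Theorem 2.3 is a result about exact arithmetic, and we do not propose Eq. (2.1) for floating-point computation.

## 3. Comparison of inverse-free methods and methods with division

Classical Newton's method for a complex quadratic polynomial with distinct roots converges from almost every point. We now show what is lost without division.

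### 3.1. Comparison in terms of the measure of basins of attraction

We identify $\mathcal P\times\mathbb K^k$ with $\mathbb R^l$, using real and imaginary parts if $\mathbb K=\mathbb C$.

**Theorem 3.1.** *Let $T$ be an inverse-free algorithm whose coefficients are algebraic numbers. Assume that, for every pair $(f,s_0)$ in some set of positive measure, there are a zero $x^*$ of $f$ and $p>1$ such that $\|x_n-x^*\|\le e^{-p^n}$ for all large $n$. Then there is $C$ such that, for every $r\ge1$, the pairs for which $(x_n)$ converges fill at most the fraction $C/r$ of $[-r,r]^l$. In particular, $T$ is not almost everywhere convergent.*

**Proof.** Let $F(f,s)=(f,T_f(s))$. Each real coordinate of $x_{n+1}-x_n$ is a polynomial of the form $P_n=P_0\circ F^n$.

Suppose that every coordinate vanishes identically for some $n$, and hence for all later $n$. Then, for a large $n$, the polynomial identity $f(x_n)=0$ holds on a set of positive measure, and so everywhere. This fails when $f$ is a nonzero constant. We may therefore fix a coordinate with $P_n\not\equiv0$ for all $n$. Put

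$$D_n=\deg P_n,\qquad\Sigma_n=1+D_0+\dots+D_{n-1}.$$

We use Liouville's argument. The coefficients of $F$ and $P_0$ lie in a number field and have a common denominator $q\in\mathbb N$. From $P_{n+1}=P_n\circ F$ it follows by induction that $q^{\Sigma_n}P_n$ has algebraic integer coefficients. In the same way, under each embedding of the field, the sum of the moduli of the coefficients of $P_n$ is at most $C^{\Sigma_n}$. The norm of a nonzero algebraic integer has modulus at least one, so every nonzero coefficient of $P_n$ has modulus at least $C^{-\Sigma_n}$.

By the inequalities of Bernstein and Cauchy, the coefficients of a polynomial of degree $D$ are bounded by $C^D$ times its maximum modulus on $[-1,1]^l$. Rescaling and taking a coefficient of top degree, we get

$$\max_{[-r,r]^l}|P_n|\ge C^{-\Sigma_{n+1}}r^{D_n}\qquad(r\ge1).\tag{3.1}$$

By countable subadditivity, there are $p>1$, $n_0$ and a bounded set of positive measure on which $|P_n|\le2e^{-p^n}$ for all $n\ge n_0$. Theorem 2.1 and Eq. (3.1) then give $\Sigma_{n+1}\ge p^n/C$.

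Fix $p'\in(1,p)$. For infinitely many $n$ we must have $\Sigma_{n+1}\ge p'\Sigma_n$, that is, $D_n\ge(1-1/p')\Sigma_{n+1}$. For these $n$, the right-hand side of Eq. (3.1) is at least $(r/C_1)^{D_n}$, with $C_1$ independent of $n$ and $r$. By Theorem 2.1, the set $\{|P_n|\le1\}$ fills at most the fraction $4lC_1/r$ of the cube.

If $(x_n)$ converges, then $|P_n|\le1$ for all large $n$, so Fatou's lemma gives the bound. The last assertion follows because the open cone $\mathcal P_0\times\mathbb K^k$ fills a fixed positive fraction of every cube $[-r,r]^l$. □

**Remark 3.1.** The same proof, with $F=T_f$, applies to Eq. (2.1) for a single system with algebraic coefficients and at least two simple zeros. Indeed, if $x_{n+1}\equiv x_n$, then the polynomial $x_n$ would take two different constant values on two open sets. For such a system the union of the basins is open and dense, yet it fills only a fraction $O(1/r)$ of the cube of radius $r$.

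### 3.2. Comparison in terms of the number of iterations

Let $\mathbb K=\mathbb C$ and $d\ge2$. A *random monic system* is

$$f_i(x)=(x^{(i)})^d+\sum_{|\alpha|<d}a_{i\alpha}x^\alpha,\qquad i=1,\dots,N,$$

where the $a_{i\alpha}$ are independent and uniformly distributed in the unit disc. There is $\rho=\rho(N,d)$ such that $\|f(x)\|\le1$ implies $\|x\|\le\rho$.

A *polynomial program* is a fixed sequence of additions, subtractions and multiplications, applied to the $a_{i\alpha}$ and to arbitrary complex constants. In this subsection the constants $C$, $C_0$, $C_1$ depend only on $N$ and $d$.

**Theorem 3.2.** *There is $C$ such that the following hold for a random monic system $f$ and every $n\ge1$.*

i) *The output $x$ of any polynomial program with $n$ multiplications satisfies $\|f(x)\|>\frac1{16}$ with probability at least $1/(Cn)$.*

ii) *Let $h_0(x)=((x^{(i)})^d-1)_{i=1}^N$ and $h_t=(1-t)h_0+tf$. Start from $x=(1,\dots,1)$ and $Y=I/d$. Apply one step of Eq. (1.1) to each of $h_{1/n},h_{2/n},\dots,h_1$, and then $n$ more steps to $f$. The result satisfies $\|f(x)\|\le2^{-2^n}$ with probability at least $1-C/n$.*

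The procedure in ii) is a polynomial program with $O(n)$ multiplications, so the order $1/n$ is optimal. The proof of i) is an elementary form of Carleman's method [3]. The proof of ii) follows the approach to homotopies of Shub and Smale [14].

**Proof.** i) With a probability bounded below in terms of $N$ and $d$, the terms of $f_1$ with $0<|\alpha|<d$ have sum of modulus at most $\frac1{16}$ for all $\|x\|\le\rho$. Fix all coefficients except $a=a_{10}$ so that this holds. Then

$$P(a)=(x^{(1)}(a))^d+a$$

is a polynomial of degree at most $d2^n$, and $|P(a)|\le\frac18$ whenever $|a|\le1$ and $\|f(x)\|\le\frac1{16}$.

Let $\varphi=\max\{0,\log(8|P|)\}$, which is subharmonic, and let $\omega(r)=\max_{|a|\le r}\varphi$. If $|P|<\frac12$ on $|a|=\frac12$, then by Rouché's theorem $(x^{(1)})^d=P-a$ has exactly one zero inside this circle, counted with multiplicity. This is impossible for $d\ge2$. Hence $\omega(\frac12)\ge\log4$.

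Put $K=\lceil5\log_2(d2^{n+1})\rceil$, and suppose that $\{\varphi>0\}$ has area at most $\pi/(32K)$ in the unit disc. Divide $\frac12\le|a|\le1$ into $K$ annuli of width $\tau=1/(2K)$. In at least half of them, $\{\varphi>0\}$ has area at most $\pi\tau^2/4$.

Let $r$ be the inner radius of such an annulus. Consider the disc of radius $\tau$ around a point of the circle $|a|=r$ at which $\varphi=\omega(r)$. At least half of this disc lies in the annulus, so $\varphi$ vanishes on at least a quarter of the disc. The mean value inequality gives $\omega(r)\le\frac34\omega(r+\tau)$. Consequently

$$\omega(1)\ge(4/3)^{K/2}\log4>d2^{n}\log16.$$

But $\varphi$ vanishes on at least half of the unit disc, so Theorem 2.1 gives $\omega(1)\le d2^n\log16$. This contradiction shows that the conditional probability of failure exceeds $1/(32K)$.

ii)By enlarging $C$, we may assume that $n$ is large. For $\kappa\ge1$, call a system $\kappa$-regular if, at each of its zeros, the derivative has an inverse of norm at most $\kappa$. We first show that

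$$\operatorname{Prob}(f\text{ is not }\kappa\text{-regular})\le C\kappa^{-4}.\tag{3.2}$$

Write $f=\tilde f+f(0)$. Let $X$ be the set of points $\|x\|\le\rho$ at which $\tilde f'(x)$ has no such inverse. On $X$ we have $|\det\tilde f'|\le C/\kappa$. If $f$ is not $\kappa$-regular, then $-f(0)\in\tilde f(X)$, and this set has volume at most $C\kappa^{-2}\operatorname{vol}X$.

For a fixed $x$, the condition $x\in X$ forces some row of $\tilde f'(x)$ to lie within $C/\kappa$ of the span of the other rows. Integration over the linear coefficients bounds the probability of this by $C\kappa^{-2}$. Fubini's theorem gives Eq. (3.2).

By compactness, there is $t_0>0$ such that $h_t$ is always $C$-regular for $t\le t_0$. For $t\ge t_0$, the law of $h_t$ is bounded by $C$ times the law of $f$. Take $\kappa^2=\delta n$, where $\delta>0$ is a small constant fixed below. Then all systems $h_{j/n}$ are $\kappa$-regular, except with probability $O(n\kappa^{-4})=O(1/n)$. Assume that they are.

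For a zero $\zeta$ of one of these systems $h$, put

$$e(x,Y)=\kappa\|x-\zeta\|+\|I-Yh'(\zeta)\|.$$

If $e\le1$, then $\|Y\|\le2\kappa$, and Taylor's formula gives $\kappa\|\hat x-\zeta\|\le Ce^2$. It follows that $\|I-Yh'(\hat x)\|\le Ce$ and $\|\hat Y\|\le C\kappa$. Since $I-\hat Yh'(\hat x)=(I-Yh'(\hat x))^2$, we obtain

$$e(\hat x,\hat Y)\le C_0\,e(x,Y)^2$$

for some $C_0\ge1$.

The next system $\tilde h$ differs from $h$ by $O(1/n)$, together with its derivative, on bounded sets. For small $\delta$, the map $x\mapsto x-h'(\zeta)^{-1}\tilde h(x)$ is a contraction of a ball of radius $C\kappa/n$ around $\zeta$. So $\tilde h$ has a zero in this ball. Passing to that zero increases $e$ by at most $C_1\kappa^2/n=C_1\delta$.

Choose $\delta$ so that also $C_1\delta\le1/(4C_0)$. Initially $e=0$. By induction, $e\le1/(2C_0)$ before each of the first $n$ steps, and $e\le1/(4C_0)$ after it. The last $n$ steps give $e\le4^{-2^n}$, and hence $\|f(x)\|\le2^{-2^n}$ for large $n$. □

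**Remark 3.2.** Apply any complex inverse-free algorithm to a random monic system, with an initial state that is polynomial in the coefficients. Then $x_n$ is computed with $O(n)$ multiplications. By i), the expected number of steps with $\|f(x_n)\|>\frac1{16}$ is infinite. This needs no assumption on the constants or on the order of convergence.

**Remark 3.3.** One division changes the picture exponentially. For $N=1$, Bernoulli's method returns $\sum\zeta^{m+1}/\sum\zeta^m$, with sums over the roots. For $m=2^n$, both sums are obtained with $O(n)$ multiplications by squaring the companion matrix. The residual is at most $\frac1{16}$ unless the two largest moduli of roots have ratio $1+O(1/m)$. The roots have a bounded joint density on a bounded set, so this event has probability $O(2^{-n})$.

## 4. Potential improvements

We have not tried to minimize the number of variables in Eq. (2.1). Even for one equation, we do not know whether two variables, as in Eq. (1.1), are enough for a generally convergent inverse-free algorithm in every degree.

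The proof of Theorem 3.1 uses both algebraic constants and an order greater than one. It says nothing about methods that converge only linearly. Theorem 3.2 has neither restriction, but it relies on subharmonicity, so its proof does not apply when conjugation or branching is allowed.

## 5. Conclusions

The open sets of divergence of inverse-free Newton's method are not forced by the absence of division. With auxiliary variables, the method converges quadratically from an open dense set of states, for every polynomial system of the given size and degree that has a simple zero.

The cost of giving up division lies in the measure of the basins. With algebraic constants and order greater than one, almost everywhere convergence is impossible. For random monic complex systems of degree at least two, polynomial programs need a number of multiplications of order $1/\varepsilon$ to fail with probability at most $\varepsilon$, and inverse-free Newton's method along a homotopy achieves this order.
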